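# Learning sparse conditional distribution without approximation conditions: The minimax signal strength

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies exact recovery of the covariates acting on a conditional distribution whose quantile functions lie in a ball of a reproducing kernel Hilbert space (RKHS). Chen, He and Wang (2021) proved consistency for squared gradient norms of order $n^{-1/16}$ at best, assuming a polynomial rate for the regularization bias. We replace that assumption by bounds on the conditional densities of the covariates, and impose no moment or density condition on the response. For kernels of smoothness $s>1$ and gradients that are $\zeta$-Hölder in the quantile level, the minimax signal strength is $n^{-\Theta}$ up to logarithms, where $1/\Theta=1/\zeta+\sigma/(\sigma-1)$ and $\sigma=\min\{s,3\}$. For smooth kernels and $\zeta=1$ this is $n^{-2/5}$. A polynomial-time version is optimal for $s\le2$, and reaches $n^{-1/3}$ when $s\ge 2$ and $\zeta=1$.

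**MSC2020 subject classifications:** Primary 62G08; secondary 62C20, 68Q32.

**Keywords and phrases:** Conditional distribution, minimax rate, quantile regression, RKHS, sparse learning.

## 1. Introduction

Prediction intervals, risk measures and probabilistic forecasts depend on the whole conditional distribution of a response. With many covariates, this distribution is hard to estimate until the irrelevant ones are removed. It is therefore important to know how weak the effect of a covariate can be while it remains identifiable.

Chen, He and Wang [6] measure this effect by the squared norm of a partial derivative of the conditional quantile function $Q^*_\tau$, at its most favourable level $\tau$. Their Theorem 3 gives exact recovery for effects above $n^{-\min\{1/16,\theta/4\}}$, up to logarithms. Here $\theta$ comes from the approximation condition

$$\|\widetilde Q_\tau-Q^*_\tau\|_K\le C\lambda^{\theta},\tag{1.1}$$

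where $\widetilde Q_\tau$ minimizes the population check risk plus $\lambda\|\cdot\|_K^2$. This condition ties together the kernel, the design, the target and the noise.

This paper determines the minimal signal strength when (1.1) is not assumed. There are four contributions.

(i) We prove exact recovery with the exponent $\Theta$ of the abstract, which depends on neither the number of covariates nor the number of informative ones. The error probability is $O(1/n)$, whereas the bound in [6] is no smaller than order $(\log n)^{-2}$.

(ii) A lower bound shows that $\Theta$ is optimal, including its saturation at $s=3$.

(iii) We construct a quantile estimator whose conditional excess check risk is nearly $n^{-1/2}$ in root mean square, with no density assumption.

(iv) False selections are controlled under every design.

Our hypotheses and those of [6] are not nested. We drop (1.1) and the moment condition, and we add a design condition and kernel smoothness $s>1$. For completeness, Proposition 1 also sharpens the exponent of [6] in its original setting.

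### 1.1. Related works

Gradient-based selection for the conditional distribution appears in [11], and [6] is the closest work to ours. Gradient thresholding is analysed for mean regression in [12], with an exponent of at most $1/6$, and for general convex losses in [10], with an exponent of at most $3/16$. Both assume (1.1) or a source condition. Recent fast rates for kernel quantile regression also use source and density conditions [5]. For the conditional mean, sharp thresholds over Sobolev classes are given in [7, 8], with exponents that deteriorate with the dimension. Minimax conditional independence testing under smooth conditional densities is treated in [18]. Some structural assumption is unavoidable even for pointwise consistency [23].

Several of our ingredients are borrowed. The surrogate response comes from expected shortfall regression [3, 13]. Multiscale constraints on residual signs are used in [9], and Lemma 2 is the perceptron covering argument of [24]. The weights are a form of kernel mean matching [15], and the projections are those of [1]. Ridge-regularized quadratic tests appear in [2, 21]. The lower bound uses the mixture method of [16].

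### 1.2. Paper organization

Section 2 explains the idea, Section 3 defines the method, and Section 4 discusses its computation. Section 5 states the results and Section 6 concludes. The proofs are in the Appendix.

## 2. Motivation and background

### 2.1. Motivation

Let $(\mathbf x,y)$ take values in $\mathcal X\times\mathbb R$, where $\mathcal X=[0,1]^p$. Fix a version $F(\cdot|\mathbf x)$ of the conditional distribution function, and put

$$Q^*_\tau(\mathbf x)=\inf\{y:F(y|\mathbf x)\ge\tau\},\qquad g^*_{l,\tau}=\partial Q^*_\tau/\partial x_l .$$

Fix $\epsilon\in[0,1/8]$, and let $\mathcal T=(2\epsilon,1-2\epsilon)$ and $\mathcal T^+=(\epsilon,1-\epsilon)$. Write $\|\cdot\|_2$ for the $\mathcal L^2$-norm under the law of $\mathbf x$. The active set is

$$\mathcal A^*=\{l:\|g^*_{l,\tau}\|_2>0\text{ for some }\tau\in\mathcal T\}.$$

Taking $\epsilon=0$ gives the active set of [6]. Taking $\epsilon>0$ permits arbitrary tails, and gives the same set whenever every informative covariate acts at some level in $\mathcal T$.

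Without a lower bound on the conditional density, a single quantile cannot be estimated at any uniform rate. We therefore work with the integrated quantiles

$$S_I=\int_IQ^*_u\,du,\qquad I\subset\mathcal T\text{ an interval}.$$

A noise covariate does not enter $S_I$. An informative covariate does, if $I$ is a short interval near a level where it acts. Moreover, $S_I$ is the regression function of a bounded surrogate response, up to the excess check risk of a pilot estimator.

### 2.2. Reproducing kernel

Let $K$ be a continuous kernel on $\mathcal X$ with RKHS $\mathcal H_K$, and let $K_{\mathbf x}=K(\mathbf x,\cdot)$.

Condition (1.1) asks for more than $Q^*_\tau\in\mathcal H_K$. Indeed, $2\lambda\widetilde Q_\tau=E(\xi K_{\mathbf x})$ for some $|\xi|\le1$ [22, Theorem 5.9]. If $\psi_k$ is a Mercer eigenfunction with eigenvalue $\mu_k$ and $\|\psi_k\|_K=1$, then $|\langle\widetilde Q_\tau,\psi_k\rangle_K|\le\sqrt{\mu_k}/(2\lambda)$. Hence (1.1) forces $|\langle Q^*_\tau,\psi_k\rangle_K|\le C\mu_k^{\theta/(2+2\theta)}$. We require no such decay.

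For $j\ge0$, let $\Pi_j$ be the orthogonal projection in $\mathcal L^2[0,1]$ onto the functions that are polynomials of degree at most two on each dyadic interval of length $2^{-j}$. Let $\Pi_{-1}$ project onto the constants. Write $P_{lj}$ for $\Pi_j-\Pi_{j-1}$ acting on the variable $x_l$. It is an orthogonal projection in that variable, and it annihilates functions that do not depend on $x_l$.

## 3. Methodology

We observe $2n$ independent copies of $(\mathbf x,y)$. Their indices are split uniformly at random into sets $D_1,D_2$ of size $n$. The constants $s,\kappa,R,W$ are those of Section 5. Put $M=\kappa R$ and $\mathcal B=\{f:\|f\|_K\le R\}$, and let $\bar y_i$ be $y_i$ truncated to $[-M,M]$. Define

$$\|f\|_n^2=\frac1n\sum_{i\in D_2}f(\mathbf x_i)^2,\qquad \eta^2=\frac{\log p+(\log n)^4}{n}.$$

The grid $\mathcal G$ consists of the multiples of $1/m$ in $\mathcal T$, where $m=\lceil\sqrt n\rceil$.

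### 3.1. Pilot estimation

For each $\tau\in\mathcal G$, we compute $\widehat Q_\tau\in\mathcal B$ in one of two ways. Ties are broken by a measurable rule.

The *convex pilot* minimizes $\sum_{i\in D_1}L_\tau(\bar y_i-f(\mathbf x_i))$ over $\mathcal B$, where $L_\tau(u)=\tau u+(-u)_+$.

For the *sign pilot*, let $\mathcal C_t$, $t\ge1$, be the family of sets

$$\Gamma=\Big\{i\le2n:\sum_{k=1}^t\iota_kK(\mathbf x_{i_k},\mathbf x_i)\ge\kappa^2\Big\},\qquad \iota_k\in\{0,\pm1\},\quad 1\le i_k\le2n.$$

Write $\Gamma_1=\Gamma\cap D_1$ and $\Delta=(2t|\Gamma_1|\log n)^{1/2}$. The sign pilot is any $f\in\mathcal B$ such that, for all $t$ and all $\Gamma\in\mathcal C_t$,

$$\#\{i\in\Gamma_1:\bar y_i<f(\mathbf x_i)\}-\Delta\le\tau|\Gamma_1|\le\#\{i\in\Gamma_1:\bar y_i\le f(\mathbf x_i)\}+\Delta.\tag{3.1}$$

It is set to zero if no such $f$ exists. The two versions use the parameters

$$(\gamma,\sigma)=\begin{cases}(1/2,\ \min\{s,3\})&\text{for the sign pilot},\\(1,\ \min\{s,2\})&\text{for the convex pilot}.\end{cases}$$

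In both cases $\gamma(\sigma-1)\le1$.

### 3.2. Sparsity learning

For $i\in D_2$ and $I=[\tau,\tau']$ with $\tau<\tau'$ in $\mathcal G$, define

$$z_{i,\tau}=\tau\widehat Q_\tau(\mathbf x_i)-\big(\widehat Q_\tau(\mathbf x_i)-\bar y_i\big)_+,\qquad z_{i,I}=z_{i,\tau'}-z_{i,\tau}.$$

Fix $l\le p$ and $0\le j\le\log_2n$. Let $e_i\in\mathcal H_K$ represent the functional $f\mapsto2^{j\sigma}(P_{lj}f)(\mathbf x_i)$. To correct for the unknown design, choose weights $w_i$ attaining

$$\widehat b_{lj}=\min_{w\in[1/W,W]^{D_2}}\Big\|\frac1n\sum_{i\in D_2}w_i\,e_i\otimes(K_{\mathbf x_i}-2^{-j\sigma}e_i)\Big\|_{HS}.\tag{3.2}$$

Here $(e\otimes e')f=\langle e',f\rangle_Ke$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. For $N\in\{1,2,4,\dots\}$ with $N\le n$, put

$$\mathbf G=\big(n^{-1}\sqrt{w_iw_k}\,\langle e_i,e_k\rangle_K\big)_{i,k\in D_2},\qquad \mathbf A=\mathbf G(\mathbf G+N^{-1}\mathbf I_n)^{-1},$$

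$$T_{ljIN}=\frac1n\sum_{i\ne k}A_{ik}\sqrt{w_iw_k}\,z_{i,I}z_{k,I},\qquad v_{ljIN}=\eta^2N^\gamma+N|I|^2(\eta^2+\widehat b_{lj}^2).$$

The selected set is

$$\widehat{\mathcal A}=\{l:T_{ljIN}>c_0v_{ljIN}\text{ for some }j,I,N\}.$$

## 4. Computational issues

### 4.1. Optimization

All the inner products above are kernel values, or one- or two-dimensional integrals of $K$ against piecewise polynomials. Given them, (3.2) is a convex quadratic program with box constraints, and the convex pilot is an $n$-dimensional convex program. This version therefore takes polynomial time and can be parallelized over $l$.

The constraints (3.1) are vacuous for $t\ge n$, and they involve only the signs of the residuals. The sign pilot can thus be found by solving finitely many convex feasibility problems, but their number is exponential. We do not know a polynomial-time implementation.

### 4.2. Tuning procedure

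The method scans over the interval, the resolution and the ridge parameter. It uses only $s,\kappa,R,W$, of which the first two are properties of the chosen kernel. It needs neither the signal strength nor the constants $B,\zeta$ below.

## 5. Asymptotic results

Throughout, $n\ge17$, and $p$, $K$ and the distribution may depend on $n$. Positive constants $c,C$ depend only on the constants in the conditions and may change from line to line. Theorems 1–3 take $s>1$.

**Condition 1.** Let $k=\lceil s\rceil-1$. For every $l$, the $\mathcal H_K$-valued map $x_l\mapsto K_{\mathbf x}$ is $k$ times differentiable, $\|\partial_l^iK_{\mathbf x}\|_K\le\kappa$ for $0\le i\le k$, and

$$\|\partial_l^kK_{\mathbf x}-\partial_l^kK_{\mathbf u}\|_K\le\kappa|x_l-u_l|^{s-k}\quad\text{whenever }\mathbf x_{-l}=\mathbf u_{-l}.$$

**Condition 2.** For all $\tau\in\mathcal T^+$, $Q^*_\tau\in\mathcal H_K$ and $\|Q^*_\tau\|_K\le R$.

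The kernel condition of [6] corresponds to $s=1$. The bound $R$ is implicit there, since the constants in [6] involve $\max_k\|Q^*_{\tau_k}\|_K$. Conditions 1–2 allow both atoms and gaps in the conditional distribution.

Let $\bar Q_u$ be $Q^*_u$ truncated to $[-M,M]$. It is the conditional quantile function of $\bar y$, and it equals $Q^*_u$ for $u\in\mathcal T^+$. The conditional excess check risk of a pilot is

$$r_\tau=\int_0^\tau(\bar Q_u-\widehat Q_\tau)_+\,du+\int_\tau^1(\widehat Q_\tau-\bar Q_u)_+\,du.\tag{5.1}$$

**Theorem 1.** *Under Conditions 1–2, with probability at least $1-C/n$, for all $\tau\in\mathcal G$,*

$$\|r_\tau\|_n\le\frac{C(\log n)^2}{\sqrt n}\quad\text{for the sign pilot},\qquad \frac1n\sum_{i\in D_2}r_\tau(\mathbf x_i)\le C\sqrt{\frac{\log n}n}\quad\text{for the convex pilot}.$$

The second bound is standard. The first gives nearly the same rate in a stronger norm, and this yields the optimal exponent when $s>2$.

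**Theorem 2.** *Under Conditions 1–2, fix $W\ge1$ and take $c_0$ sufficiently large, depending only on $\kappa,R,W$. For either pilot, with probability at least $1-C/n$, the set $\widehat{\mathcal A}$ contains no $l$ such that $g^*_{l,\tau}\equiv0$ for all $\tau\in\mathcal T$.*

Three further conditions ensure that no informative covariate is missed. Define

$$\Theta(\sigma)=\frac{\zeta(\sigma-1)}{\zeta\sigma+\sigma-1}.$$

**Condition 3.** For some $B>0$ and $\zeta\in(0,1]$, $\|g^*_{l,\tau}-g^*_{l,\tau'}\|_2\le B|\tau-\tau'|^\zeta$ for all $l$ and all $\tau,\tau'\in\mathcal T$.

**Condition 4.** The vector $\mathbf x$ has a positive density on $\mathcal X$. For every $l$, the conditional density $\rho_l$ of $x_l$ given $\mathbf x_{-l}$ takes values in $[1/W,W]$.

**Condition 5.** For each $l\in\mathcal A^*$ there is $\tau^l\in\mathcal T$ with

$$\|g^*_{l,\tau^l}\|_2^2\ge c_1(\log n)^2\Big(\frac{\log p+(\log n)^4}{n}\Big)^{\Theta(\sigma)}.$$

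Condition 3 is weaker than its counterpart in [6], which uses the supremum norm. Condition 4 allows dependent covariates and requires no smoothness of their density.

**Theorem 3.** *Suppose that Conditions 1–5 hold and $\eta\le1$, with $c_0$ as in Theorem 2 and $c_1$ a sufficiently large constant. Then, for either pilot,*

$$P(\widehat{\mathcal A}=\mathcal A^*)\ge1-C/n.$$

The resulting exponents are as follows.

| Kernel smoothness | Sign pilot | Convex pilot |
|---|---|---|
| $1<s\le2$ | $\Theta(s)$ | $\Theta(s)$ |
| $2<s<3$ | $\Theta(s)$ | $\zeta/(2\zeta+1)$ |
| $s\ge3$ | $2\zeta/(3\zeta+2)$ | $\zeta/(2\zeta+1)$ |

For $s\ge3$, the sign pilot exceeds the best exponent $1/16$ of [6] whenever $\zeta>2/29$. The next theorem shows that its exponent is optimal for all $s$ and $\zeta$.

**Theorem 4.** *Fix $s\ge1$, $\zeta\in(0,1]$ and $\kappa,R,B>0$, and let $\Theta=\Theta(\min\{s,3\})$. For all large $n$ and all $p\ge\log_2n$, there is an infinitely differentiable kernel satisfying Condition 1 with the following property. Every estimator of $\mathcal A^*$ is wrong with probability at least $1/4$ under some distribution for which $\mathbf x$ is uniform, Conditions 2–3 hold, $|\mathcal A^*|\le\log_2n$, and*

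$$\|g^*_{l,1/2}\|_2^2\ge c\,n^{-\Theta}(\log n)^{-2}\quad\text{for all }l\in\mathcal A^*.$$

*Condition 3 holds here even in the supremum norm. If $s\le3$, the factor $(\log n)^{-2}$ can be omitted and any $p\ge1$ is allowed.*

Thus $n^{-\Theta}$ is the minimax signal strength, up to logarithms, whenever $p\ge\log_2 n$ and $\log p$ is at most a power of $\log n$. The optimality is over the class of kernels in Condition 1, and a particular kernel may permit more. For $s=1$ we have $\Theta=0$, so even signals of constant size cannot be recovered uniformly. The requirement $s>1$ therefore cannot be relaxed to $s=1$ once (1.1) is removed.

Finally, we record what a known stability bound gives when (1.1) is retained. The argument is routine, and we do not claim it as new.

**Proposition 1.** *Suppose that $\|K_{\mathbf x}\|_K,\|\partial_lK_{\mathbf x}\|_K\le\kappa$, that $E|y|<\infty$, and that Conditions 2–3 and (1.1) hold on $\mathcal T$. Let $\check Q_\tau$ be the penalized estimator of [6] on $D_2$, with $\lambda=(\log n/n)^{1/(2+2\theta)}$, at the multiples of $1/\lceil n^{1/(2\zeta)}\rceil$ in $\mathcal T$. For suitable constants $C_1,C_2$, the set $\{l:\max_\tau\|\partial_l\check Q_\tau\|_n>C_1\lambda^\theta\}$ equals $\mathcal A^*$ with probability at least $1-C/n$, provided that*

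$$\sup_{\tau\in\mathcal T}\|g^*_{l,\tau}\|_2^2\ge C_2\big\{(\log n/n)^{\theta/(1+\theta)}+n^{-1}\log p\big\}\quad\text{for all }l\in\mathcal A^*.$$

## 6. Summary

Under a regular design, the covariates acting on a conditional distribution can be recovered without approximation, moment or response-density conditions. The optimal exponent depends only on the smoothness of the kernel and on the Hölder exponent in the quantile level. It remains open whether this exponent is attainable in polynomial time for $s>2$, and what the exact dependence on $p$ is when $\log p$ grows polynomially in $n$.

## Appendix: Technical proofs

We use the following standard inequalities, for $t\ge1$.

**(I1)** If $\xi_i$ are independent and centred in a separable Hilbert space, with $\|\xi_i\|\le b_i$, then $\|\sum\xi_i\|\le(2t\sum b_i^2)^{1/2}$ with probability at least $1-2e^{-t}$ [19].

**(I2)** If $U_1,\dots,U_k$ are independent and uniform on $(0,1)$, then $\sup_{0\le u\le 1}|\#\{i:U_i\le u\}-uk|\le(kt/2)^{1/2}$ with probability at least $1-2e^{-t}$ [17].

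**(I3)** For a fixed $\Gamma\subset\{1,\dots,2n\}$, $P(|\Gamma\cap D_1|<|\Gamma|/4)\le e^{-|\Gamma|/8}$ [14].

**(I4)** If $\varepsilon_i$ are independent, centred and bounded by $b$, and $\mathbf H$ has zero diagonal, then $|\boldsymbol\varepsilon^T\mathbf H\boldsymbol\varepsilon|\le Cb^2(\|\mathbf H\|_F\sqrt t+\|\mathbf H\|_{op}t)$ with probability at least $1-2e^{-t}$ [20].

**(I5)** The population excess check risk of the convex pilot over $\mathcal B$ is at most $CM\sqrt{t/n}$ with probability at least $1-2e^{-t}$. This is the Rademacher bound for a Lipschitz loss on an RKHS ball [4].

The space $\mathcal H_K$ is separable, and $u\mapsto\langle Q^*_u,K_{\mathbf x}\rangle_K$ is monotone for each $\mathbf x$. Hence $S_I$ is a Bochner integral and $\|S_I\|_K\le R|I|$.

Let $\mathcal F$ be generated by all the covariates, the split and the responses in $D_1$. Since $E\{(q-\bar y)_+|\mathbf x\}=\int_0^1(q-\bar Q_u(\mathbf x))_+du$,

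$$E(z_{i,\tau}|\mathcal F)=\int_0^\tau\bar Q_u(\mathbf x_i)\,du-r_\tau(\mathbf x_i).$$

Therefore, for $I=[\tau,\tau']$,

$$E(z_{i,I}|\mathcal F)=S_I(\mathbf x_i)+r_\tau(\mathbf x_i)-r_{\tau'}(\mathbf x_i).\tag{A.1}$$

The identity $\tau q-(q-y)_+=\tau y-L_\tau(y-q)$ confirms that $r_\tau$ is the conditional excess check risk.

**Lemma 1.** *Under Condition 1, $\|P_{lj}f\|_\infty\le C2^{-j\sigma}\|f\|_K$ for $f\in\mathcal H_K$, and hence $\|e_i\|_K\le C$. If Condition 4 also holds, then*

$$\|\partial_lf\|_2\le C\sum_{j\ge0}2^j\|P_{lj}f\|_2 .$$

**Proof of Lemma 1:** Condition 1 remains true with $\sigma$ in place of $s$. Fix $\mathbf x_{-l}$ and a dyadic interval of length $2^{-j}$. On it, a Taylor polynomial $q$ of $f$ of degree $\lceil\sigma\rceil-1\le2$ satisfies

$$|f-q|\le C2^{-j\sigma}\|f\|_K,\qquad|\partial_lf-q'|\le C2^{-j(\sigma-1)}\|f\|_K .$$

The projection $\Pi_j$ acts separately on each such interval, fixes $q$, and is bounded in the supremum norm by an absolute constant. Thus $\|f-\Pi_jf\|_\infty\le C2^{-j\sigma}\|f\|_K$. Together with $|\Pi_{-1}f|\le\kappa\|f\|_K$, this gives the first claim.

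On quadratics over such an interval, differentiation has norm at most $C2^j$, in both the supremum norm and the Lebesgue $\mathcal L^2$-norm. Applying the former to $\Pi_j(f-q)$ shows that the piecewise derivative $\partial_l\Pi_jf$ converges uniformly to $\partial_lf$. So $\partial_lf=\sum_{j\ge0}\partial_lP_{lj}f$ almost everywhere. The latter, with Condition 4, gives $\|\partial_lP_{lj}f\|_2\le C2^j\|P_{lj}f\|_2$. ∎

**Lemma 2.** *Let $\|g\|_K\le2R$, $\delta>0$ and $t=\lceil16M^2/\delta^2\rceil$. Some $\Gamma\in\mathcal C_t$ satisfies*

$$\{i:g(\mathbf x_i)\ge\delta\}\subset\Gamma\subset\{i:g(\mathbf x_i)>0\}.$$

**Proof of Lemma 2:** Start from $\tilde g=0$. While $|g(\mathbf x_i)-\tilde g(\mathbf x_i)|\ge\delta/2$ for some $i\le2n$, add $\pm\delta K_{\mathbf x_i}/(2\kappa^2)$ to $\tilde g$, with the sign of this difference. Each step decreases $\|g-\tilde g\|_K^2$ by at least $\delta^2/(4\kappa^2)$, so there are at most $t$ steps. At termination, take $\Gamma=\{i:\tilde g(\mathbf x_i)\ge\delta/2\}$. ∎

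**Proof of Theorem 1:** For the convex pilot, apply (I5), and then apply (I1) on $D_2$ to the function $r_\tau\in[0,2M]$. Take $t=2\log n$ and a union bound over $\mathcal G$.

For the sign pilot, we may write $\bar y_i=\bar Q_{U_i}(\mathbf x_i)$, where the $U_i$ are independent uniform variables, independent of the covariates and the split. Condition on the covariates. The families $\mathcal C_t$ are then fixed, and $|\mathcal C_t|\le(4n+1)^t\le n^{2t}$. By (I2) and (I3), for each $\Gamma\in\mathcal C_t$ the bounds

$$\sup_u\big|\#\{i\in\Gamma_1:U_i\le u\}-u|\Gamma_1|\big|\le\Delta,\qquad|\Gamma|\le4|\Gamma_1|+32t\log n\tag{A.2}$$

fail with probability at most $3n^{-4t}$. They therefore hold for all $t$ and $\Gamma$ with probability at least $1-C/n^2$. We work on this event.

The inequality $\bar y_i<Q^*_\tau(\mathbf x_i)$ implies $U_i\le\tau$, which in turn implies $\bar y_i\le Q^*_\tau(\mathbf x_i)$. So $Q^*_\tau$ satisfies (3.1), and hence so does $\widehat Q_\tau$.

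Let $u\in\mathcal T^+$ and $0<\delta\le2M$.

- If $u>\tau$, apply Lemma 2 to $g=\widehat Q_\tau-Q^*_u$. For $i\in\Gamma$, the event $U_i\le u$ implies $\bar y_i<\widehat Q_\tau(\mathbf x_i)$.
- If $u<\tau$, apply it to $g=Q^*_u-\widehat Q_\tau$. For $i\in\Gamma$, the event $\bar y_i\le\widehat Q_\tau(\mathbf x_i)$ implies $U_i\le u$.

In both cases, (3.1) and (A.2) give $|u-\tau||\Gamma_1|\le2\Delta$. That is, $|\Gamma_1|\le8t\log n/(u-\tau)^2$. Consequently,

$$\#\{i\le2n:g(\mathbf x_i)\ge\delta\}\le|\Gamma|\le\frac{C\log n}{\delta^2(u-\tau)^2}.$$

Integrating this tail bound yields

$$\|g_+\|_n^2\le\frac{M^2}n+\int_{M/\sqrt n}^{2M}\frac{C\log n}{n\delta(u-\tau)^2}\,d\delta\le\frac{C(\log n)^2}{n(u-\tau)^2}.$$

Now let $u\in(0,1)$ be arbitrary. The midpoint $(u+\tau)/2$ belongs to $\mathcal T^+$. By monotonicity, replacing $u$ by this midpoint can only increase the integrands in (5.1). Minkowski's inequality then gives

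$$\|r_\tau\|_n\le\int_0^1\min\Big\{2M,\frac{C\log n}{\sqrt n\,|u-\tau|}\Big\}du\le\frac{C(\log n)^2}{\sqrt n}.\qquad∎$$

For $\boldsymbol\xi\in\mathbb R^{D_2}$, let $|\boldsymbol\xi|$ be its Euclidean norm, and put $|\boldsymbol\xi|_A^2=n^{-1}\boldsymbol\xi^T\mathbf A\boldsymbol\xi$.

**Lemma 3.** *Under Conditions 1–2, with probability at least $1-C/n$, for all $l,j,I,N$,*

$$\tfrac14|\boldsymbol\alpha|_A^2-Cv_{ljIN}\le T_{ljIN}\le3|\boldsymbol\alpha|_A^2+Cv_{ljIN},$$

*where $\alpha_i=\sqrt{w_i}\,(P_{lj}S_I)(\mathbf x_i)$ and $C$ depends only on $\kappa,R,W$.*

**Proof of Lemma 3:** We drop the subscripts of $T$ and $v$. We have $0\preceq\mathbf A\preceq\mathbf I_n$ and $\mathbf A\preceq N\mathbf G$. By Lemma 1, it follows that $A_{ii}\le CN/n$ and $\|\mathbf A\|_F^2\le\operatorname{tr}\mathbf A\le CN$. Also,

$$|\boldsymbol\xi|_A^2\le\min\Big\{\frac{|\boldsymbol\xi|^2}n,\ N\Big\|\frac1n\sum_{i\in D_2}\sqrt{w_i}\,\xi_ie_i\Big\|_K^2\Big\}.\tag{A.3}$$

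By (A.1), $\sqrt{w_i}z_{i,I}=\mu_i+\varepsilon_i$, where $\boldsymbol\mu=\boldsymbol\alpha+\boldsymbol\beta+\boldsymbol\nu$ and

$$\beta_i=\sqrt{w_i}\,(S_I-P_{lj}S_I)(\mathbf x_i),\qquad\nu_i=\sqrt{w_i}\,(r_\tau-r_{\tau'})(\mathbf x_i).$$

Given $\mathcal F$, the matrix $\mathbf A$ and the vector $\boldsymbol\mu$ are fixed, and the $\varepsilon_i$ are independent, centred and bounded by $C$.

*Bias terms.* The second bound in (A.3), with (3.2), gives $|\boldsymbol\beta|_A^2\le N\widehat b_{lj}^2R^2|I|^2$. Work on the event of Theorem 1. For the sign pilot, the first bound in (A.3) gives $|\boldsymbol\nu|_A^2\le C\eta^2$. For the convex pilot, the second gives $|\boldsymbol\nu|_A^2\le CN\eta^2$. In either case,

$$|\boldsymbol\beta+\boldsymbol\nu|_A^2\le Cv.\tag{A.4}$$

Put $V=n^{-1}\sum_iA_{ii}\mu_i^2$. It is at most $C(N/n)(|I|^2+\eta^2)$ for the sign pilot, and at most $CN/n$ for the convex pilot. Since $1/n\le\eta^2$ and $N\le n$, we get $V\le Cv$.

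*Stochastic terms.* Let $\mathbf A^\circ$ be $\mathbf A$ with its diagonal set to zero. Then

$$T=|\boldsymbol\mu|_A^2-V+\frac2n\boldsymbol\mu^T\mathbf A^\circ\boldsymbol\varepsilon+\frac1n\boldsymbol\varepsilon^T\mathbf A^\circ\boldsymbol\varepsilon .$$

We have $\|\mathbf A^\circ\|_{op}\le1$. Because $\mathbf A^2\preceq\mathbf A$ and $A_{ii}\le1$, we also have $n^{-1}|\mathbf A^\circ\boldsymbol\mu|^2\le2|\boldsymbol\mu|_A^2+2V$.

Apply (I1) and (I4) given $\mathcal F$, with $t=\log p+4\log n\le Cn\eta^2$. There are at most $Cpn^3$ tuples $(l,j,I,N)$. So, with probability at least $1-C/n$, all of them satisfy

$$\big|T-|\boldsymbol\mu|_A^2\big|\le V+C\eta\big(|\boldsymbol\mu|_A^2+V\big)^{1/2}+C\eta^2\sqrt N\le\tfrac12|\boldsymbol\mu|_A^2+Cv.$$

Finally, (A.4) gives $\frac12|\boldsymbol\alpha|_A^2-Cv\le|\boldsymbol\mu|_A^2\le2|\boldsymbol\alpha|_A^2+Cv$. ∎

**Proof of Theorem 2:** For such an $l$, no $S_I$ depends on $x_l$. Hence $\boldsymbol\alpha=0$ for all $j,I,N$. Take $c_0$ at least as large as the constant in Lemma 3. ∎

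**Proof of Theorem 3:** If $l\notin\mathcal A^*$, then $Q^*_\tau$ does not depend on $x_l$ for any $\tau\in\mathcal T$, because it is continuous and the design density is positive. Theorem 2 therefore gives $\widehat{\mathcal A}\subset\mathcal A^*$. We prove the reverse inclusion in three steps. The constants $c,C$ below do not depend on $c_1$.

*Step 1: the weights and the signal term.* The weights $w_i^*=1/\rho_l(\mathbf x_i)$ are admissible in (3.2). Since $P_{lj}$ is an orthogonal projection, for all $f,g\in\mathcal H_K$,

$$E\big[w_i^*\langle f,e_i\rangle_K\langle g,K_{\mathbf x_i}-2^{-j\sigma}e_i\rangle_K\big]=2^{j\sigma}E\int_0^1(P_{lj}f)(g-P_{lj}g)\,dx_l=0.$$

With these weights, the summands in (3.2) are thus independent, centred and bounded. By (I1) and Lemma 1, with probability at least $1-C/n$, for all $l,j,I$,

$$\widehat b_{lj}\le C\eta,\qquad\|P_{lj}S_I\|_n^2\ge\|P_{lj}S_I\|_2^2-C\eta\,4^{-j\sigma}|I|^2.\tag{A.5}$$

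Work on this event and that of Lemma 3. Define $(\Psi f)_i=\sqrt{w_i/n}\,\langle f,e_i\rangle_K$. Then $\mathbf G=\Psi\Psi^*$ and $\boldsymbol\alpha/\sqrt n=2^{-j\sigma}\Psi S_I$, so

$$\frac{|\boldsymbol\alpha|^2}n-|\boldsymbol\alpha|_A^2=\frac{4^{-j\sigma}}N\big\langle S_I,\Psi^*(\Psi\Psi^*+N^{-1}\mathbf I_n)^{-1}\Psi S_I\big\rangle_K\le\frac{4^{-j\sigma}R^2|I|^2}N.$$

Combining this with (A.5) and $w_i\ge1/W$,

$$|\boldsymbol\alpha|_A^2\ge W^{-1}\|P_{lj}S_I\|_2^2-C4^{-j\sigma}|I|^2(\eta+N^{-1}).\tag{A.6}$$

*Step 2: the interval and the resolution.* Put

$$a=\eta^{\Theta(\sigma)},\qquad h=a^{1/\zeta},\qquad\delta=a^{1/(\sigma-1)}.$$

Then $ha\delta=\eta$, all three numbers lie in $[\eta,1]$, and $h\le a$.

Fix $l\in\mathcal A^*$. The interval $\mathcal T\cap[\tau^l-h/2,\tau^l+h/2]$ has length at least $h/2$, and $h\ge\eta\ge8/m$. So it contains an interval $I$ with endpoints in $\mathcal G$ and $h/4\le|I|\le h$. Since $\partial_lS_I=\int_Ig^*_{l,u}du$, Conditions 3 and 5 give

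$$\|\partial_lS_I\|_2\ge|I|\big(\|g^*_{l,\tau^l}\|_2-Bh^\zeta\big)\ge|I|\,a\,(\sqrt{c_1}\log n-B).$$

Apply Lemma 1 to $S_I$. The terms with $2^{-j}<\delta$ contribute at most $C|I|\delta^{\sigma-1}=C|I|a$. The remaining terms have $j\le\log_2n$. For $c_1$ large, there is therefore a $j$ with $2^{-j}\ge\delta$ and

$$\|P_{lj}S_I\|_2^2\ge c\,c_1\,4^{-j}h^2a^2.\tag{A.7}$$

*Step 3: the ridge parameter.* Let $N$ be the power of two such that

$$N\le(2^{-j}/\delta)^{2(\sigma-1)}=4^{-j(\sigma-1)}a^{-2}<2N.$$

Since $\Theta(\sigma)\le1/2$, we have $1\le N\le a^{-2}\le1/\eta\le n$, so this $N$ is scanned. Using $\gamma(\sigma-1)\le1$, we also obtain

$$4^{-j\sigma}(\eta+N^{-1})\le4\cdot4^{-j}a^2,\qquad N|I|^2\le1,\qquad\eta^2N^\gamma\le\eta^2\,4^{-j}\delta^{-2}=4^{-j}h^2a^2.$$

By (A.5), $v_{ljIN}\le C4^{-j}h^2a^2$. By Lemma 3, (A.6) and (A.7),

$$T_{ljIN}\ge(c\,c_1-C)\,4^{-j}h^2a^2.$$

This exceeds $c_0v_{ljIN}$ when $c_1$ is large, and so $l\in\widehat{\mathcal A}$. ∎

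**Proof of Theorem 4:** It suffices to obtain the conditions with some constants $\kappa,R,B$ that do not depend on $n$. Multiplying $K$, and then $y$, by small constants gives any prescribed values.

*The kernel.* Take integers $d\in\{1,\dots,p\}$ and $\omega\ge1$, and numbers $a,h\in(0,1/2]$. Let $\Lambda=\{1\}\times\{\pm1\}^{d-1}\times\{0\}^{p-d}$ and $N=|\Lambda|=2^{d-1}$. Suppose that

$$a\,\omega^{s-1}\sqrt N\le1/2.\tag{A.8}$$

Define $K=\exp(K_0)$, where

$$K_0(\mathbf x,\mathbf u)=\frac{\omega^{-2s}}N\sum_{\mathbf k\in\Lambda}\cos\{2\pi\omega\,\mathbf k^T(\mathbf x-\mathbf u)\}.$$

This kernel ignores the coordinates beyond $d$, and $K(\mathbf x,\mathbf x)\le e$. If $\mathbf x$ and $\mathbf u$ differ only in a coordinate $l\le d$, then $K(\mathbf x,\mathbf u)=H(x_l-u_l)$, where $H(t)=\exp\{\omega^{-2s}\cos(2\pi\omega t)\}$. Hence

$$\|\partial_l^iK_{\mathbf x}\|_K^2=|H^{(2i)}(0)|\le C_i\,\omega^{2(i-s)}\qquad(i\ge1).$$

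For $s=1$, this is Condition 1. For $s>1$ and $k=\lceil s\rceil-1$, Condition 1 follows from $\min\{\omega^{k-s},\omega^{k+1-s}|t|\}\le|t|^{s-k}$.

*The distributions.* For $\xi\in\{\pm1\}^\Lambda$, put

$$f_\xi(\mathbf x)=\frac a{\omega\sqrt N}\sum_{\mathbf k\in\Lambda}\xi_{\mathbf k}\cos(2\pi\omega\,\mathbf k^T\mathbf x).$$

By (A.8), $\|f_\xi\|_{K_0}\le1/2$, and so $|f_\xi|\le1/2$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $f=0$ or $f=f_\xi$, let $\mathbf x$ be uniform and

$$y=\Phi\big(f(\mathbf x)+\varepsilon/h\big),\qquad\varepsilon\sim N(0,1)\text{ independent of }\mathbf x.$$

With $q_\tau=\Phi^{-1}(\tau)$,

$$Q^*_\tau=\Phi(f+q_\tau/h),\qquad g^*_{l,\tau}=\varphi(f+q_\tau/h)\,\partial_lf.$$

Fourier inversion gives $|\Phi^{(i)}|^2\le E\varepsilon^{2i-2}\le2^ii!$ for $i\ge1$. Expand the entire function $\Phi$ at $q_\tau/h$, and use $K=\sum_iK_0^i/i!$ and $\|f^i\|_{K_0^i}\le2^{-i}$. This gives

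$$\|Q^*_\tau\|_K^2\le\sum_{i\ge0}\frac{\Phi^{(i)}(q_\tau/h)^2}{i!}\,4^{-i}\le2,$$

which is Condition 2.

Next let $t=f(\mathbf x)+q_\tau/h$. Then $|q_\tau|\le(|t|+1)/2$, and

$$\Big|\frac{d\varphi(t)}{d\tau}\Big|=\frac{|t|\varphi(t)}{h\varphi(q_\tau)}\le\frac{|t|}h\,e^{-t^2/2+(|t|+1)^2/8}\le\frac Ch.$$

Since $\varphi$ is also bounded,

$$\|g^*_{l,\tau}-g^*_{l,\tau'}\|_\infty\le C\|\partial_lf\|_\infty\,h^{-\zeta}|\tau-\tau'|^\zeta.\tag{A.9}$$

For $f=0$, the active set is empty. For $f=f_\xi$, it is $\{1,\dots,d\}$, and orthogonality gives $\|g^*_{l,1/2}\|_2\ge\varphi(1/2)\sqrt2\,\pi a\ge a$ for $l\le d$.

It remains to find a mixture of admissible alternatives whose law for the sample is within total variation $1/2$ of that under $f=0$. The two error probabilities then sum to at least $1/2$. Since $\Phi$ is injective, the experiment is Gaussian regression with noise variance $h^{-2}$. Below, $c_*>0$ is a small constant.

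*The case $s\le3$.* Take $d=1$, $a=c_*n^{-\Theta/2}$ and $h=a^{1/\zeta}$. Let $\omega=\lfloor(2a)^{-1/(s-1)}\rfloor$ if $s>1$, and $\omega=n$ if $s=1$. Then (A.8) holds. Since $\|\partial_1f_\xi\|_\infty=2\pi h^\zeta$, (A.9) gives Condition 3.

The Kullback–Leibler divergence of one alternative from the null is $nh^2a^2/(2\omega^2)$. It is at most $Cna^{2/\Theta}=Cc_*^{2/\Theta}$ if $s>1$, and at most $1/n$ if $s=1$. Pinsker's inequality completes this case.

*The case $s>3$.* Now $2/\Theta=3+2/\zeta$. Take

$$\omega=1,\qquad a=c_*n^{-\Theta/2}/\log n,\qquad h=(a\log n)^{1/\zeta},$$

and let $N$ be the largest power of two not exceeding $1/(4a^2)$. Then (A.8) holds, $d\le\log_2n$ for large $n$, and $nh^2a^3\le c_*^{2/\Theta}$.

Let $\xi,\xi'$ be independent and uniform on $\{\pm1\}^\Lambda$. Use $e^u\le1+u+u^2$ for $|u|\le1$, together with $E_{\mathbf x}(f_\xi f_{\xi'})=a^2\xi^T\xi'/(2N)$ and $E_{\mathbf x}(f_\xi^2f_{\xi'}^2)\le a^2$. The chi-square divergence of the uniform mixture from the null then satisfies

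$$\begin{aligned}1+\chi^2&=E_{\xi,\xi'}\big[E_{\mathbf x}\exp(h^2f_\xi f_{\xi'})\big]^{2n}\\&\le e^{2nh^4a^2}\,E_{\xi,\xi'}\exp\big(nh^2a^2\,\xi^T\xi'/N\big)\le\exp\Big(2nh^4a^2+\frac{n^2h^4a^4}{2N}\Big).\end{aligned}$$

Since $h\le a\log n$, the first term in the exponent is $O(a\log^2n)=o(1)$. Since $N\ge1/(8a^2)$, the second is at most $4c_*^{4/\Theta}$. The total variation distance is thus at most $1/4$ for small $c_*$ and large $n$.

Finally, we enforce Condition 3. The grid of mesh $1/N$ in $[0,1]^d$ has at most $\exp(C\log^2n)$ points. By (I1), with probability $1-o(1)$ over $\xi$, we have $|\partial_lf_\xi|\le Ca\log n$ on this grid for all $l\le d$. The second derivatives of $f_\xi$ are bounded by $Ca\sqrt N$, so the same bound holds everywhere with a larger $C$. For these $\xi$, (A.9) gives Condition 3. Conditioning the mixture on them changes the total variation distance by $o(1)$. ∎

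**Proof of Proposition 1:** By [22, Theorem 5.9], there is a fixed function $\xi_\tau$ with $|\xi_\tau|\le1$ such that

$$\|\check Q_\tau-\widetilde Q_\tau\|_K\le\frac1\lambda\Big\|\frac1n\sum_{i\in D_2}\xi_\tau(\mathbf x_i,y_i)K_{\mathbf x_i}-E(\xi_\tau K_{\mathbf x})\Big\|_K.$$

By (I1) and (1.1), with probability at least $1-C/n$, we have $\|\partial_l\check Q_\tau-g^*_{l,\tau}\|_\infty\le C_1\lambda^\theta$ for all $l$ and all grid levels. This excludes every $l\notin\mathcal A^*$.

For $l\in\mathcal A^*$, Condition 3 provides a grid level at which $\|g^*_{l,\tau}\|_2$ is within $Bn^{-1/2}$ of its supremum. The multiplicative Chernoff bound gives $\|g^*_{l,\tau}\|_n^2\ge\|g^*_{l,\tau}\|_2^2/2$, except with probability at most $\exp\{-n\|g^*_{l,\tau}\|_2^2/(8M^2)\}$. For large $C_2$, this probability is at most $1/(np)$, and outside the exceptional events $l$ is selected. ∎
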